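\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}

\title{A Short Proof of the Excess Risk Bounds for Stochastic Recursive
Momentum in (Strongly-)Convex One to $K$-Level Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The recursive momentum algorithms STORM, COVER, and SVMR minimize
compositions of one, two, and $K$ expectations. The main result of Pan et al.\
(2024) is that their excess risk is $O(\sum_k n_k^{-1/2})$, where $n_k$ is the
sample size at level $k$, after $\max_k n_k^{5/2}$ iterations in the convex
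setting and $\max_k n_k^{7/6}$ in the strongly convex setting. We give one short
proof for all three algorithms. It rests on three observations: (1) Each
algorithm stays close to gradient descent on the empirical risk. (2) For a smooth
nested risk, stability implies generalization by exchanging one sample at a time.
(3) Under strong convexity, no stability argument is needed. We also show that a
dimension-free constant in the convex bound requires two further conditions, and
we prove the dimension-free bound under them.
\end{abstract}

\section{Introduction}
Stochastic recursive momentum (STORM) \cite{storm} reduces the variance of a
stochastic gradient by correcting a running estimate at every step. The same
recursion can track the inner values and Jacobians of a composition. This leads
to COVER \cite{cover} for two levels and to SVMR \cite{svmr} for $K$ levels.

Pan et al.\ \cite{pan} study how these algorithms perform on unseen data. Their
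analysis culminates in the excess risk bounds \cite[Theorems 6 and 11]{pan},
which are the subject of this paper. Following \cite{yang}, they couple two
stochastic runs on neighboring datasets, expand the squared distance into about
$K^2$ terms, distinguish whether the replaced sample has been drawn, and solve a
quadratic recursion. They then turn stability into generalization through a
second-moment estimate for dependent vectors, which replaces pairs of samples.
The stability and optimization analyses are carried out for each algorithm in
each setting.

We reach the same bounds without the coupling and without the estimate for
dependent vectors.
\begin{itemize}
\item We compare a single stochastic run with gradient descent
(Theorem~\ref{thm:compare}). The population minimizer is a fixed point of a
slightly perturbed gradient descent, so this comparison already gives the
strongly convex bound (Theorem~\ref{thm:sc}).
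\item Replacing a level-$k$ sample changes the empirical gradient by $O(1/n_k)$.
This one fact makes gradient descent stable and also makes stable algorithms
generalize (Theorem~\ref{thm:gen}). The convex bound is Theorem~\ref{thm:convex}.
\item The convex statement in \cite{pan} does not say what its constant depends
on. We prove it as stated for every fixed problem. With a dimension-free constant
it is false in general (Proposition~\ref{prop:examples}). We prove that it is
true when the sample sizes are comparable and the initial estimators are accurate.
A larger momentum parameter removes the need for accurate initial estimators, at
no cost in iterations or rate.
\end{itemize}
The proofs are in Appendices~\ref{app:lemmas} and~\ref{app:main}. They use no
result from \cite{pan} or from the convergence analyses of the algorithms.

\section{Related Work}
\textbf{Algorithmic stability and generalization.}
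Exchanging a sample with an independent copy is the basic device of
\cite{be}, and our stability estimate for gradient descent follows \cite{hrs}.
Vector-valued generalization gaps are bounded in \cite{lei} by the double
replacement argument of \cite{bkz}, and sharp higher moments appear in \cite{nn}.
We avoid such gaps by telescoping the nested risk over the samples. This
telescoping is familiar from the Efron--Stein inequality, and Maurer and Pontil
\cite{mp} combine it with sample exchange to obtain uniform bounds for nonlinear
statistics. Theorem~\ref{thm:gen} applies their idea to stability. Our
fixed-dimension estimate is Dudley's chaining \cite{dudley}. Our examples adapt
the unobserved-coordinate construction of \cite{ssss}, which was applied to
overtraining in \cite{akl}.

\textbf{Stochastic compositional optimization.}
Running estimates of inner functions were analyzed in \cite{wfl}. The tracking
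recursion that we reprove in Lemma~\ref{lem:track} comes from \cite{storm,svmr}.
Summing gradient errors along a trajectory is standard for inexact methods
\cite{slb}. The closest works are \cite{yang}, which introduced the two-level
stability analysis and the exponents $5/2$ and $7/6$, and its $K$-level extension
\cite{pan}. Further estimators and nonconvex problems are treated in \cite{pan25}.

\section{Preliminaries and Warm Up}
\subsection{One to $K$-level Problems and Algorithms}
Let $\X\subset\R^d$ be compact and convex, with diameter $D$. For $1\le k\le K$,
let $f_k^\nu:\R^{d_{k-1}}\to\R^{d_k}$ be a random continuously differentiable
map, where $d_0=d$ and $d_K=1$. The dataset $S$ contains $n_k$ i.i.d.\ samples
$\nu$ at level $k$, independently across levels. Write $f_k$ and $f_{k,S}$ for
the population and empirical means, and put
\[
F=f_K\circ\cdots\circ f_1,\qquad F_S=f_{K,S}\circ\cdots\circ f_{1,S},\qquad
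n=\min_k n_k .
\]
For fixed $K$ we have $\sum_k n_k^{-1/2}\asymp n^{-1/2}$.

Let $\nabla f$ denote the transposed Jacobian. We collect the quantities that the
algorithms track into
\[
\phi_k^\nu=(f_k^\nu,\nabla f_k^\nu)\quad(k<K),\qquad \phi_K^\nu=\nabla f_K^\nu,
\]
with means $\phi_k$ and $\phi_{k,S}$. Unmarked norms are Euclidean, hence
Frobenius on matrices.

\begin{assumption}[Regularity]\label{ass:reg}
For all $k,\nu,\nu',y,y'$, with $y,y'\in\X$ when $k=1$,
\[
\|\nabla f_k^\nu(y)\|_{\rm op}\le L,\qquad
\|\phi_k^\nu(y)-\phi_k^\nu(y')\|\le L\|y-y'\|,\qquad
\|\phi_k^\nu(y)-\phi_k^{\nu'}(y)\|\le\sigma .
\]
\end{assumption}

\textit{SVMR} starts at a fixed $x_0\in\X$ and keeps estimators
$z_t^k=(u_t^k,v_t^k)$ for $k<K$ and $z_t^K=v_t^K$. With $u_t^0=x_t$, it updates
\begin{align}
x_{t+1}&=\Pi_\X(x_t-\eta g_t),\qquad g_t=v_t^1\cdots v_t^K,\label{eq:x}\\
z_{t+1}^k&=\Pi_k\bigl[\phi_k^\nu(u_{t+1}^{k-1})
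 +(1-\beta)\bigl(z_t^k-\phi_k^\nu(u_t^{k-1})\bigr)\bigr],\qquad k=1,\dots,K.
\label{eq:z}
\end{align}
Each $\nu$ is a fresh uniform draw from the level-$k$ samples. The map $\Pi_k$
projects only the matrix component. Its target is a closed convex set, such as a
ball, that contains $v_0^k$ and all $\nabla f_k^\nu(y)$, and whose elements have
operator norm at most $L$. \textit{STORM} is the case $K=1$. \textit{COVER} is
the case $K=2$ with the estimator $v_t^2$ replaced by a freshly sampled
$\nabla f_2^\nu(u_t^1)$. In every case $\|g_t\|\le L^K$.

\begin{assumption}[Initial Error]\label{ass:init}
Almost surely in $S$, we have
$\sum_k\E_A\|z_0^k-\phi_{k,S}(u_0^{k-1})\|^2\le V$. The sum is over the
estimators in use, and $\E_A$ averages over the randomness of the algorithm.
\end{assumption}

\begin{remark}
This is the setting of \cite{pan}. There the iterates are taken to lie in $\X$,
in which case $\Pi_\X$ does nothing. Variance and smoothness are assumed there
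for empirical means, almost surely in $S$. For $n_k\ge2$ this gives our
samplewise conditions, because a closed condition that holds almost surely for an
i.i.d.\ tuple holds for every tuple from the support. Constant tuples give the
Lipschitz bound. A tuple divided as evenly as possible between $a$ and $a'$ has
variance at least $\frac29\|a-a'\|^2$, which gives the bound on differences. It
suffices to apply this at countably many dense arguments and discard a null set.
The two-level hypotheses in \cite{pan} do not list smoothness of the inner map,
but the recursion for its Jacobian estimator uses it.
\end{remark}

We write $a\lesssim b$ for $a\le Cb$, where $C$ depends only on $K,L,\sigma,D$.
In particular, $C$ does not depend on the dimensions.

\subsection{Excess Risk and Stability}
Let $x_*$ minimize $F$ on $\X$. The excess risk of an algorithm $A$ is
$\E[F(A(S))-F(x_*)]$. We split it into an optimization part and a generalization
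part:
\begin{equation}\label{eq:split}
F(x)-F(x_*)=F_S(x)-F_S(x_*)+H_S(x),\qquad H_S(x):=(F-F_S)(x)-(F-F_S)(x_*).
\end{equation}
Let $S'$ be an independent copy of $S$. Let $S^{l,k}$ be $S$ with its $l$-th
level-$k$ sample taken from $S'$.

\begin{definition}[Stability]
An algorithm $A$ is $(\epsilon_1,\dots,\epsilon_K)$-stable if
$\E\|A(S)-A(S^{l,k})\|\le\epsilon_k$ for all $k,l$.
\end{definition}
The expectation includes the data, so the uniform stability of \cite{pan} implies
this condition.

\subsection{Generalization of the $K$-level Optimization}
The risk $F_S$ is not an average of losses. The exchange argument needs only that
each sample has a small effect on it.

\begin{theorem}[Generalization]\label{thm:gen}
Let $Q_S:\X\to\R$ be an integrable random function. Suppose that
$Q_S-Q_{\tilde S}$ is $(M_k/n_k)$-Lipschitz whenever $S$ and $\tilde S$ differ in
one level-$k$ sample. Then every $(\epsilon_1,\dots,\epsilon_K)$-stable algorithm
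satisfies
\[
\E\,Q_S(A(S))\le\E\,Q_{S'}(A(S))+\frac12\sum_{k=1}^K M_k\epsilon_k .
\]
\end{theorem}

\begin{remark}
The output $A(S)$ is independent of $S'$, so the first term on the right is at
most $\sup_x\E\,Q_S(x)$. This theorem takes the place of \cite[Theorem 1]{pan} in
our proof. That inequality also concerns nonsmooth maps, and we return to it in
Appendix~\ref{app:nonsmooth}.
\end{remark}

\section{Stability and Generalization}
Assumptions~\ref{ass:reg} and~\ref{ass:init} hold throughout this section, and
each theorem covers all three algorithms. Appendix~\ref{app:lemmas} provides a
smoothness constant $\Lambda$ for $F_S$ and a threshold $\beta_0\in(0,1)$, both
depending only on $K,L,\sigma$. We take $0<\eta\le\beta\le\beta_0$. The schedules
below satisfy this for large $T$. For bounded $T$ their conclusions are trivial,
since the excess risk is at most $L^KD$.

\begin{theorem}[Comparison with Gradient Descent]\label{thm:compare}
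Fix $S$ such that $F_S$ is $\mu$-strongly convex on $\X$, with $\mu\ge0$. Put
\[
\rho=(1-2\eta\mu+\eta^2\Lambda^2)^{1/2},\qquad
\delta_t=\sqrt V(1-\beta)^{t/2}+\sqrt\beta .
\]
Given $w_0\in\X$ and $b\in\R^d$, let
$w_{t+1}=\Pi_\X\bigl(w_t-\eta(\nabla F_S(w_t)+b)\bigr)$. Then
\[
\bigl(\E_A\|x_t-w_t\|^2\bigr)^{1/2}\lesssim
\rho^t\|x_0-w_0\|+\eta\sum_{s<t}\rho^{t-1-s}(\delta_s+\|b\|)
+\eta\Bigl(\sum_{s<t}\rho^{2s}\Bigr)^{1/2}.
\]
\end{theorem}

\subsection{Convex Setting}
\begin{theorem}[Excess Risk Bound, Convex]\label{thm:convex}
Suppose that $F_S$ is almost surely convex on $\X$. Let
$\bar x=\frac1T\sum_{t=1}^Tx_t$ and $\tau=\eta T$. Then
\begin{align}
\E[F(\bar x)-F(x_*)]&\lesssim
 \frac{1+\sqrt V}{\tau}+\frac\tau n+\tau^2\beta+\frac{V\eta^2}{\beta^2},
 \label{eq:free}\\
\E[F(\bar x)-F(x_*)]&\lesssim
 \frac{1+\sqrt V}{\tau}+\sqrt\beta+\frac{\kappa}{\sqrt n},\label{eq:fixed}
\end{align}
where $\kappa$ depends only on $d_0,\dots,d_K$. In particular, for
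$\eta=T^{-4/5}$ and $V=O(1)$, the excess risk is $O(\sum_k n_k^{-1/2})$ in each
of the following cases:
\begin{enumerate}
\item[(a)] $T\asymp\max_k n_k^{5/2}$ and $\beta=T^{-4/5}$;
\item[(b)] $T\asymp n^{5/2}$, $\beta=T^{-4/5}$, and $V=O(n^{-1/2})$;
\item[(c)] $T\asymp n^{5/2}$ and $\beta=T^{-3/5}$.
\end{enumerate}
In cases (b) and (c) the constant does not depend on the dimensions.
\end{theorem}

Case (a) is \cite[Theorem 6]{pan}. Case (b) has the same parameters when the
$n_k$ are comparable, and an initial batch of size $\lceil\sqrt n\,\rceil$ meets
its condition on $V$. For a dimension-free constant with these parameters,
neither restriction can be dropped.

\begin{proposition}[Necessity of the Restrictions]\label{prop:examples}
There are convex problems in dimension $d=2^n$, with $L,\sigma,D$ bounded by
absolute constants, on which the parameters of case (a) give the following.
\begin{enumerate}
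\item[(i)] For $K=1$, large $n$, and any $V\le1$, some initialization allowed by
Assumption~\ref{ass:init} has excess risk at least $V/(16e)$.
\item[(ii)] For $K=2$, $V=0$, and fixed $n_1=n\ge2$, the excess risk has lower
limit at least $1/(8e)$ as $n_2\to\infty$.
\end{enumerate}
\end{proposition}

\begin{remark}
The examples correspond to two steps in the convex proof of \cite{pan}. The
initial error is discarded there by using
$\sum_{t\le T}t^{-c/2}=O(T^{1-c/2})$ with $c>4$, although the sum is at least
one. Also, the term $T^{1/5}/n$ is treated as $O(n^{-1/2})$, which requires
comparable sample sizes. The initialization in (i) depends on the data. We do not
decide whether (b) extends to inaccurate initial estimators that are independent
of the data; cases (a) and (c) do cover them.
\end{remark}

\subsection{The Strongly Convex Setting}
\begin{theorem}[Excess Risk Bound, Strongly Convex]\label{thm:sc}
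Suppose that $F_S$ is almost surely $\mu$-strongly convex on $\X$, with $\mu>0$.
Let $T\asymp\max_k n_k^{7/6}$ and $\eta=\beta=T^{-6/7}$. Let $A(S)$ be the
average of $x_1,\dots,x_T$ with weights proportional to $(1-\mu\eta/2)^{T-t}$.
Then
\[
\E[F(A(S))-F(x_*)]=O\Bigl(\sum_{k=1}^K n_k^{-1/2}\Bigr),
\]
with a constant depending only on $K,L,\sigma,D,\mu,V$.
\end{theorem}

\begin{remark}
This is \cite[Theorem 11]{pan}, with a dimension-free constant and no further
condition on the sample sizes or the initialization. The step size $T^{-7/6}$ in
two parts of that statement is a misprint, as its proofs use $T^{-6/7}$.
\end{remark}

\section{Conclusion}
STORM, COVER, and SVMR can all be analyzed as inexact gradient descent. Under
strong convexity, comparing the iterates with the population minimizer is enough.
Under convexity, we compare them with exact gradient descent, whose generalization
follows from exchanging one sample at a time. This also isolates the cost
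$V\eta^2/\beta^2$ of the initial error, which is of the right order when
$\eta=\beta$.

\appendix
\section{Useful Lemmas}\label{app:lemmas}
Let $y_k=f_k\circ\cdots\circ f_1$, with $y_0(x)=x$, and define
\[
\Delta_{k,S}(x)=(\phi_k-\phi_{k,S})(y_{k-1}(x)),\qquad
R_S(x)=\sum_k\|\Delta_{k,S}(x)\|^2 .
\]
For fixed $x$, the vector $\Delta_{k,S}(x)$ is a mean of $n_k$ independent
centered vectors of norm at most $\sigma$. Hence
\begin{equation}\label{eq:R}
\E\,R_S(x)\lesssim 1/n .
\end{equation}

\begin{lemma}[Chain Rule with Errors]\label{lem:chain}
Let $u^0=x\in\X$. Let $z^k=(u^k,v^k)$ for $k<K$ and $z^K=v^K$, where
$\|v^k\|_{\rm op}\le L$. Then
\begin{equation}\label{eq:chain}
\|v^1\cdots v^K-\nabla F_S(x)\|\lesssim\sum_k\|z^k-\phi_{k,S}(u^{k-1})\| .
\end{equation}
Consequently, on $\X$:
\begin{enumerate}
\item[(a)] $\nabla F_S$ and $\nabla F$ are $\Lambda$-Lipschitz, with
$\Lambda\lesssim1$;
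\item[(b)] $\|\nabla F_S-\nabla F_{\tilde S}\|\lesssim1/n_k$ if $S$ and
$\tilde S$ differ in one level-$k$ sample;
\item[(c)] $\|\nabla H_S\|^2=\|\nabla F-\nabla F_S\|^2\lesssim R_S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r$ be the sum in \eqref{eq:chain}, and put $p_0=x$ and
$p_k=f_{k,S}(p_{k-1})$. Both $\|u^k-p_k\|$ and
$\|v^k-\nabla f_{k,S}(p_{k-1})\|$ are at most $r+L\|u^{k-1}-p_{k-1}\|$. By
induction, both are $\lesssim r$. Replacing the factors of $v^1\cdots v^K$ one at
a time gives \eqref{eq:chain}.

Now take for $z^k$ the exact values and Jacobians that occur in $\nabla F_S(x')$,
in $\nabla F_{\tilde S}(x)$, and in $\nabla F(x)$. Then $r$ is at most
$L\|x-x'\|$, $\sigma/n_k$, and $\sum_k\|\Delta_{k,S}(x)\|$, respectively. This
proves (a)--(c), since the argument for (a) applies equally to $F$.
\end{proof}

\begin{lemma}[Tracking]\label{lem:track}
There is $\beta_0\in(0,1)$, depending only on $K,L,\sigma$, such that for
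$\eta\le\beta\le\beta_0$,
\[
g_t=\nabla F_S(x_t)+e_t+\xi_t,\qquad
\E_A\|e_t\|^2\lesssim\delta_t^2,\quad \|\xi_t\|\lesssim1,\quad
\E_A[\xi_t\mid x_t,e_t]=0 .
\]
\end{lemma}

\begin{proof}
Put $r_t^k=z_t^k-\phi_{k,S}(u_t^{k-1})$, $E_t=\sum_k\E_A\|r_t^k\|^2$, and
$m_k=\|u_{t+1}^k-u_t^k\|$. By \eqref{eq:x} and \eqref{eq:z}, we have
$m_0\le\eta L^K$ and $m_k\le Lm_{k-1}+\beta(\|r_t^k\|+\sigma)$. Therefore
$\E_A m_k^2\lesssim\beta^2(1+E_t)$.

The projection $\Pi_k$ is nonexpansive and fixes $\phi_{k,S}(u_{t+1}^{k-1})$. So
$\|r_{t+1}^k\|\le\|(1-\beta)r_t^k+\zeta\|$, where
\[
\zeta=(\phi_k^\nu-\phi_{k,S})(u_{t+1}^{k-1})
-(1-\beta)(\phi_k^\nu-\phi_{k,S})(u_t^{k-1}).
\]
This vector has mean zero given all draws before $\nu$, and
$\|\zeta\|\le2Lm_{k-1}+\beta\sigma$. For $\beta\le\beta_0:=1/(1+C)$ it follows that
\[
E_{t+1}\le(1-\beta)^2E_t+C\beta^2(1+E_t)\le(1-\beta)E_t+C\beta^2 .
\]
Thus $E_t\le(1-\beta)^tV+C\beta$. For STORM and SVMR, apply \eqref{eq:chain} and
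take $\xi_t=0$. For COVER, apply it with $v^2=\nabla f_{2,S}(u_t^1)$ and take
$\xi_t=v_t^1(\nabla f_2^\nu-\nabla f_{2,S})(u_t^1)$.
\end{proof}

\section{One to $K$-level Stochastic Optimizations}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
List the samples of all levels in a single sequence. Let $S_j$ be $S$ with its
first $j$ samples taken from $S'$, and put $G_j=Q_{S_{j-1}}-Q_{S_j}$. Then
$Q_S-Q_{S'}=\sum_jG_j$.

Suppose that the $j$-th sample is sample $l$ of level $k$. Exchanging it with its
copy preserves the law of $(S,S')$, changes the sign of $G_j$, and turns $S$ into
$S^{l,k}$. Hence
\[
\E\,G_j(A(S))=\tfrac12\E\bigl[G_j(A(S))-G_j(A(S^{l,k}))\bigr]
\le\frac{M_k\epsilon_k}{2n_k}.
\]
Sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
On $\X$ we have
$\langle\nabla F_S(x)-\nabla F_S(w),x-w\rangle\ge\mu\|x-w\|^2$. Expanding the
square and using Lemma~\ref{lem:chain}(a) gives
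\begin{equation}\label{eq:step}
\|(x-\eta\nabla F_S(x))-(w-\eta\nabla F_S(w))\|\le\rho\|x-w\| .
\end{equation}
Let $\Gamma_t=(\E_A\|x_t-w_t\|^2)^{1/2}$. Since $\Pi_\X$ is nonexpansive and
$\xi_t$ is conditionally centered, Lemma~\ref{lem:track} gives
\[
\Gamma_{t+1}^2\le(\rho\Gamma_t+a_t)^2+C\eta^2,\qquad a_t=C\eta(\delta_t+\|b\|).
\]
If $\Gamma_t\le P+Q$ with $P,Q\ge0$, the triangle inequality in $\R^2$ yields
$\Gamma_{t+1}\le(\rho P+a_t)+(\rho^2Q^2+C\eta^2)^{1/2}$. Iterate this from
$P=\Gamma_0$ and $Q=0$.
\end{proof}

\subsection{Convex Setting}
\begin{proof}[Proof of Theorem~\ref{thm:convex}]
We bound the two parts of \eqref{eq:split}.

\textbf{Optimization.} Fix $S$ and $x\in\X$. By \eqref{eq:x},
\[
\|x_{t+1}-x\|^2\le\|x_t-x\|^2-2\eta\langle g_t,x_t-x\rangle+\eta^2L^{2K}.
\]
Convexity and Lemma~\ref{lem:track} give
$\E_A\langle g_t,x_t-x\rangle\ge\E_AF_S(x_t)-F_S(x)-C\delta_t$. Sum over
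$1\le t\le T$, defining $x_{T+1}$ by one more step. Since
$\sum_{t\ge0}(1-\beta)^{t/2}\le2/\beta$ and $\eta\le\beta$, Jensen's inequality
gives
\begin{equation}\label{eq:opt}
\E_AF_S(\bar x)-F_S(x)\lesssim\frac1\tau+\eta+\frac1T\sum_{t=1}^T\delta_t
\lesssim\frac{1+\sqrt V}{\tau}+\sqrt\beta .
\end{equation}

\textbf{Generalization for \eqref{eq:free}.} We may assume $\tau\ge1$ and
$\tau^2\beta\le1$, since otherwise the bound is trivial. Then
$\eta^2T\le\tau^2\beta\le1$. With $\mu=0$, this gives
$\rho^t\le e^{\Lambda^2/2}$ for $t\le T$.

Let $w_t$ be the sequence of Theorem~\ref{thm:compare} with $w_0=x_0$ and $b=0$,
and let $\bar w=\frac1T\sum_{t=1}^Tw_t$. That theorem gives
\begin{equation}\label{eq:close}
\E\|\bar x-\bar w\|^2\lesssim V\eta^2/\beta^2+\tau^2\beta .
\end{equation}
If $w_t'$ is the same sequence for $S^{l,k}$, then \eqref{eq:step} and
Lemma~\ref{lem:chain}(b) give
$\|w_{t+1}-w'_{t+1}\|\le\rho\|w_t-w'_t\|+C\eta/n_k$. So $\bar w$ is stable with
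$\epsilon_k\lesssim\tau/n_k$.

Put $Q_S=H_S+R_S$. By Lemma~\ref{lem:chain}(a),(c) and Young's inequality,
\begin{equation}\label{eq:transfer}
H_S(\bar x)\le H_S(\bar w)+\|\nabla H_S(\bar w)\|\,\|\bar x-\bar w\|
+\Lambda\|\bar x-\bar w\|^2\le Q_S(\bar w)+C\|\bar x-\bar w\|^2 .
\end{equation}
The function $Q_S$ satisfies the hypothesis of Theorem~\ref{thm:gen} with
$M_k\lesssim1$. For $H_S$ this is Lemma~\ref{lem:chain}(b). For $R_S$, write
\[
R_S-R_{\tilde S}
=\langle\Delta_{k,S}-\Delta_{k,\tilde S},\ \Delta_{k,S}+\Delta_{k,\tilde S}\rangle .
\]
The supremum norm and the Lipschitz constant are both $\lesssim1/n_k$ for the
first factor and both $\lesssim1$ for the second.

For fixed $x$, integrate $\nabla H_S$ along the segment from $x_*$ to $x$.
Lemma~\ref{lem:chain}(c) and \eqref{eq:R} then give
$\E\,Q_S(x)\lesssim n^{-1/2}$. Theorem~\ref{thm:gen} now yields
\[
\E\,Q_S(\bar w)\lesssim n^{-1/2}+\tau/n .
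\]
Combine this with \eqref{eq:opt}, \eqref{eq:close}, and \eqref{eq:transfer}.
Since $n^{-1/2}\le1/\tau+\tau/n$ and $\sqrt\beta\le1/\tau+\tau^2\beta$, we obtain
\eqref{eq:free}.

\textbf{Generalization for \eqref{eq:fixed}.} By Lemma~\ref{lem:chain}(c),
$H_S(\bar x)\lesssim\sum_k\sup_\X\|\Delta_{k,S}\|$. Each scalar coordinate $Z$ of
$\Delta_{k,S}$ is a mean of at least $n$ independent centered functions, which
are bounded by $\sigma$ and $C$-Lipschitz.

Choose $2^{-j}D$-nets $N_j\subset\X$ with $N_0=\{x_0\}$ and
$|N_j|\le(1+2^{j+1})^d$. Link each point of $N_j$ to a nearest point of
$N_{j-1}$. By Hoeffding's inequality and a union bound, the largest absolute
increment of $Z$ along these links has expectation $\lesssim2^{-j}\sqrt{dj/n}$.
Summing over $j\ge1$, and using continuity and $\E|Z(x_0)|\le\sigma/\sqrt n$, we
get $\E\sup_\X|Z|\lesssim\sqrt{d/n}$. Sum over the coordinates and add
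\eqref{eq:opt} to obtain \eqref{eq:fixed}.

\textbf{Parameters.} In case (a), both $1/\tau=T^{-1/5}$ and $\sqrt\beta$ are
$O(n^{-1/2})$, so \eqref{eq:fixed} applies. In cases (b) and (c) we have
$\tau\asymp\sqrt n$. The last two terms of \eqref{eq:free} are then $O(1/n+V)$
and $O(n^{-1/2}+V/n)$, respectively.
\end{proof}

\subsection{Strongly Convex Setting}
\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Here constants may also depend on $\mu$ and $V$. Let
$b=\nabla F(x_*)-\nabla F_S(x_*)$. By Lemma~\ref{lem:chain}(c) and \eqref{eq:R},
$\E\|b\|\lesssim n^{-1/2}$. First-order optimality of $x_*$ says that
\[
x_*=\Pi_\X\bigl(x_*-\eta(\nabla F_S(x_*)+b)\bigr).
\]
So Theorem~\ref{thm:compare} applies to the constant sequence $w_t=x_*$.

For large $T$ we have $\eta\le\mu/\Lambda^2$, and hence $\rho^2\le1-\eta\mu$.
With $c=\min(\mu,1)/2$, both $\rho$ and $(1-\beta)^{1/2}$ are at most
$e^{-c\eta}$. Summing the geometric series gives
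\[
\E\|x_t-x_*\|\lesssim(1+\eta t)e^{-c\eta t}+\sqrt\eta+n^{-1/2}.
\]
Let $m=\lfloor T/2\rfloor$. In $A(S)$, the weight of $x_t$ is $(1-\mu\eta/2)^m$
times that of $x_{t+m}$. The first $m$ iterates therefore have total weight at
most $e^{-c\eta m}$. Since $F$ is $L^K$-Lipschitz,
\[
\E[F(A(S))-F(x_*)]\lesssim(1+\eta T)e^{-c\eta T/2}+\sqrt\eta+n^{-1/2}.
\]
Finally, $\eta T=T^{1/7}$, so the first two terms are $O(T^{-3/7})=O(n^{-1/2})$.
\end{proof}

\section{Complements}
This appendix is not used in the proofs above.

\subsection{Necessity of the Restrictions}
\begin{proof}[Proof of Proposition~\ref{prop:examples}]
Let $\X$ be the unit ball and $x_0=0$. Let $\nu$ be uniform on $\{0,1\}^d$, and
put $q^\nu(x)=\frac12\sum_j\nu(j)x(j)^2$. With probability
$(1-1/d)^{d-1}\ge1/e$, exactly one coordinate $i$ vanishes in all $n$ samples.
Since $F-F(x_*)\ge0$ on $\X$, it suffices to work on this event. Let
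$\mathbf e_i$ be the corresponding unit vector.

(i) Take $f_1^\nu=q^\nu$, so that $F(x)=\|x\|^2/4$. Set
$v_0=-\sqrt V\,\mathbf e_i$ on the event and $v_0=0$ otherwise. All sampled
gradients vanish on $\R\mathbf e_i$. Hence $v_t=(1-\beta)^tv_0$ and, as
$\eta=\beta$, $x_t=(1-(1-\beta)^t)\sqrt V\,\mathbf e_i$. Once $\beta T\ge2$, we
have $\|\bar x\|\ge\sqrt V/2$ and $F(\bar x)\ge V/16$.

(ii) Take $f_1^\nu(x)=q^\nu(x)+\frac1{2d}(\sum_jx(j)-1)^2$ and $f_2^\nu(y)=y$.
The only zero of $F_S\ge0$ is $\mathbf e_i$. By \eqref{eq:opt} and compactness,
$\bar x\to\mathbf e_i$ in probability as $n_2\to\infty$. But
$F(\mathbf e_i)=1/4$, whereas $F(x_*)\le F(0)=1/(2d)\le1/8$.
\end{proof}

\subsection{Generalization without Smoothness}\label{app:nonsmooth}
For completeness we prove a corrected form of \cite[Theorem 1]{pan}. The argument
for the inner levels is a condensed version of that in \cite{bkz,lei,yang}. Put
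$\operatorname{Var}_k(x)=\E_\nu\|(f_k-f_k^\nu)(y_{k-1}(x))\|^2$.

\begin{proposition}
Assume only that every $f_k^\nu$ is $L$-Lipschitz and that
$\E\|A(S)-A(S^{l,k})\|^2\le\epsilon_k^2$ for all $k,l$. Then
\[
\E[F(A(S))-F_S(A(S))]\le L^K\epsilon_K+\sum_{k<K}\Bigl(3L^K\epsilon_k
+L^{K-k}\sqrt{\E\operatorname{Var}_k(A(S))/n_k}\Bigr).
\]
\end{proposition}

\begin{remark}
The statement in \cite{pan} assumes a first-moment stability bound, but its proof
uses the second moment, as ours does. It has $4$ in place of $3$, and $L$ in
place of $L^{K-k}$. The factor $L$ is too small. Take a constant algorithm, a
uniform random sign $f_1^\nu\equiv\nu$, $f_2(y)=Ly$, and $f_3(y)=-L|y|$. By
Khintchine's inequality the gap is at least $L^2/\sqrt{2n_1}$, which exceeds
$L/\sqrt{n_1}$ when $L=2$.
\end{remark}

\begin{proof}
Replace $f_k$ by $f_{k,S}$ in the order $k=K,\dots,1$. The first replacement
costs at most $L^K\epsilon_K$, by Theorem~\ref{thm:gen} with
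$Q_S=(f_K-f_{K,S})\circ y_{K-1}$, $M_K=2L^K$, and all other $M_k=0$.

For $k<K$, let $\nu_1,\dots,\nu_{n_k}$ be the level-$k$ samples, and put
$h(x,\nu)=(f_k-f_k^\nu)(y_{k-1}(x))$. The replacement costs at most
$L^{K-k}\,\E\|n_k^{-1}\sum_ih(A(S),\nu_i)\|$. Substituting
$h_i=h(A(S^{i,k}),\nu_i)$ for the $i$-th summand, for every $i$, changes this
expectation by at most $2L^k\epsilon_k$.

For $j\ne i$, let $h_{ij}$ be $h_i$ with $\nu_j$ also replaced by its copy. Both
$h_i$ and $h_{ij}$ are centered in $\nu_i$, and $h_{ij}$ does not depend on
$\nu_j$. Hence
\[
\E\langle h_i,h_j\rangle=\E\langle h_i-h_{ij},\,h_j-h_{ji}\rangle
\le L^{2k}\epsilon_k^2 .
\]
The last step uses Cauchy--Schwarz and bounds each variance, in $\nu_i$ or
$\nu_j$, by the uncentered second moment. Also
$\E\|h_i\|^2=\E\operatorname{Var}_k(A(S))$. Therefore
$\E\|n_k^{-1}\sum_ih_i\|\le L^k\epsilon_k
+\sqrt{\E\operatorname{Var}_k(A(S))/n_k}$, and summing over $k$ finishes the proof.
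\end{proof}

\end{document}
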